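# Exact *almost sure* convergence rates for a corrected Stochastic Heavy Ball method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex and smooth losses, Sebbouh, Gower and Defazio proved that the function values of the stochastic heavy ball method (SHB) converge *almost surely* at the rate $o(k^{-1/2+\epsilon})$, and at the rate $o(1/k)$ for overparametrized problems. Under the same assumptions, we study SHB with a recursive momentum correction, which takes two gradients of each sample. We first show that the gradient norm itself converges at these rates. We then prove that, with parameters that need no knowledge of the problem, the gradient at the last iterate obeys a law of the iterated logarithm with the optimal constant. No curvature at the minimizer is required. As a consequence, the function values converge *almost surely* at the rate $O((\log\log k/k)^{p/(2p-2)})$ whenever the objective has growth of order $p\ge2$, and we find the exact constant at asymptotically homogeneous minima. No method improves these rates, even by the iterated logarithm. Finally, no method that takes one gradient of each sample can match our rate for the gradient.

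## 1 Introduction

Our subject is the problem
$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_{v\sim\mathcal D}[f_v(x)],
$$
given independent samples $v_1,v_2,\dots$ from $\mathcal D$. We write $\mathcal X_*$ for the set of minimizers, $f_*$ for the minimum, and $h=f-f_*$. We ask how fast $h(x_k)$ and $\nabla f(x_k)$ can tend to zero along almost every run of a method that has seen $k$ samples.

### 1.1 Contributions and Background

Table 1 compares our rates with those of Sebbouh et al. (2021).

**Almost sure rates for convex problems.** Let the stepsizes $\eta_k$ satisfy the Robbins–Monro conditions. Sebbouh et al. (2021, Theorems 2.3 and 3.1) proved the *almost sure* rate $o(1/\sum_{t\le k}\eta_t)$ for the function values, both at a weighted average of stochastic gradient descent (SGD) and at the last iterate of SHB. They also proved that the SHB iterates converge.

For the last iterate of SGD, Liu and Yuan (2022) obtained $O(k^{-1/3+\epsilon})$, and Ou et al. (2026) showed that this exponent is sharp under second moment assumptions. Time-uniform bounds for SGD with deterministic stepsizes approach $\sqrt{\log k/k}$ but cannot reach it (Li et al., 2026). Hinder and Jiang (2026) showed that $o(k^{-1/2})$ is the optimal asymptotic rate in expectation for Lipschitz losses.

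For the gradient norm, the rate $k^{-1/2}$ is known in expectation up to logarithms (Allen-Zhu, 2018; Foster et al., 2019). Small-$o$ rates for the residual of cocoercive equations are known with exact evaluations (Boţ and Nguyen, 2023), and with variance reduction based on large batches (Tran-Dinh, 2025).

*Contributions.* We show that, after a correction to SHB, the rate $o(1/\sum_{t\le k}\eta_t)$ holds for $\|\nabla f(x_k)\|$, and the iterates still converge (Theorem 2.2). Each iteration uses one sample. This implies the conclusions of Theorem 3.1 of Sebbouh et al. for the corrected method, and doubles the exponent that their theorem gives for the gradient.

**Exact rates and flat minima.** When the Hessian at the minimizer is positive definite, averaged SGD is asymptotically efficient (Polyak and Juditsky, 1992) and satisfies a law of the iterated logarithm (Pelletier, 2000). The analysis of ROOT-SGD by Li et al. (2022) also assumes strong convexity.

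If $h$ only grows like the $p$-th power of the distance to $\mathcal X_*$, the minimax rate at a fixed horizon is $k^{-p/(2p-2)}$ (Ramdas and Singh, 2013). For uniformly convex objectives, one can adapt to $p$ at a logarithmic cost (Juditsky and Nesterov, 2014). The *almost sure* results of Weissmann et al. (2024), which do not need convexity, give $o(k^{-p/(3p-4)+\epsilon})$ with stepsizes that depend on $p$.

*Contributions.* **1.** Our main result, Theorem 3.1, is an *almost sure* expansion of $\nabla f(x_k)$ with remainder $o(k^{-1/2})$. It needs no Hessian, growth condition or uniqueness of the minimizer, and only two moments of the noise. It yields a law of the iterated logarithm for the gradient. We know of no earlier result of this kind for general smooth convex objectives. **2.** The same iterates satisfy $h(x_k)=O((\log\log k/k)^{p/(2p-2)})$ for every growth order $p$, without knowing $p$. At asymptotically homogeneous minima we compute the upper limit exactly (Corollary 3.2).

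**Lower bounds.** Farrell (1964) showed that sequential tests must pay an iterated logarithm. Foster et al. (2019) used noisy binary search to show that, at a fixed horizon, making the gradient small costs a logarithm when each sample is queried once.

*Contributions.* We prove *almost sure* lower bounds on fixed problems. They show that the constant in our law of the iterated logarithm, our rate for each $p$, and our overparametrized rate are optimal among all methods (Theorem 4.1). We also show that no choice of stepsizes, momentum or averaging lets SGD or SHB match our rate for the gradient (Theorem 4.2).

### 1.2 Assumptions and general consequences

We work in the convex setting of Sebbouh et al. (2021).

**Assumption 1.1.** Almost surely, $f_v$ is convex and has an $L$-Lipschitz gradient. The function $f$ is finite and has a minimizer $x_*$, and $\sigma^2=\mathbb E\|\nabla f_v(x_*)\|^2<\infty$.

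The problem is called *overparametrized* if $\sigma=0$.

**Lemma 1.2.** Any convex function $\phi$ with an $L$-Lipschitz gradient satisfies
$$
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle. \tag{1}
$$
Under Assumption 1.1,
$$
\mathbb E\|\nabla f_v(x)-\nabla f_v(x_*)\|^2\le 2Lh(x),\qquad \mathbb E\|\nabla f_v(x)\|^2\le4Lh(x)+2\sigma^2, \tag{2}
$$
$$
h(x)\le\|\nabla f(x)\|\operatorname{dist}(x,\mathcal X_*). \tag{3}
$$

We abbreviate $f_k=f_{v_k}$ and write $\mathbb E_k$ for the expectation given $v_1,\dots,v_{k-1}$. The noise at the optimum is described by
$$
\xi_k=\nabla f_k(x_*),\qquad S_k=\sum_{t=1}^k\xi_t,\qquad \Sigma=\mathbb E[\xi_1\xi_1^\top].
$$
By (2), these do not depend on the choice of $x_*$, up to null sets. Matrix norms are operator norms. For $k\ge3$ we set
$$
\varepsilon_k=\sqrt{\frac{2\log\log k}{k}}.
$$

**Definition 1.3.** The objective has *growth of order* $p\ge2$ with constant $\gamma>0$ if there is $h_0>0$ such that $h(x)\ge\gamma\operatorname{dist}(x,\mathcal X_*)^p$ whenever $h(x)\le h_0$. We write $q=p/(p-1)$.

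### 1.3 A corrected SHB and its recursive momentum viewpoint

Start from a deterministic $x_0=x_1$ and from $g_0=0$. For $k\ge1$, the corrected heavy ball method is
$$
\boxed{\;g_k=\nabla f_k(x_k)+\beta_k\big(g_{k-1}-\nabla f_k(x_{k-1})\big),\qquad x_{k+1}=x_k-\eta_k\big(g_k+\mu_k(x_k-x_1)\big).\;} \tag{CHB}
$$
If $\mu_k\equiv0$, eliminating $g_k$ gives, for $k\ge2$,
$$
x_{k+1}=x_k-\eta_k(1-\beta_k)\nabla f_k(x_k)+\frac{\eta_k\beta_k}{\eta_{k-1}}(x_k-x_{k-1})-\eta_k\beta_k\big(\nabla f_k(x_k)-\nabla f_k(x_{k-1})\big).
$$
This is SHB with one more term, a sampled form of Hessian-driven damping (Attouch et al., 2022).

The ingredients of (CHB) are known. The estimator $g_k$ is STORM (Cutkosky and Orabona, 2019), which descends from SARAH (Nguyen et al., 2017). With $\beta_k=1-1/k$ it is the estimator of ROOT-SGD (Li et al., 2022). For convex problems, Dahan and Levy (2025) and Jiang et al. (2026) used STORM to obtain function values of order $k^{-1/2}$ in expectation. The term in $\mu_k$ is a vanishing Tikhonov regularization, studied for SGD by Kassing et al. (2025), among others. Our contribution lies in the parameter choices and the analysis.

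| Problem | Quantity | SHB (Sebbouh et al.) | CHB | Result | Lower bound |
|---|---|---|---|---|---|
| $\sigma>0$ | $\Vert\nabla f(x_k)\Vert$ | $o(k^{-1/4+\epsilon})$ | $\le(\Vert\Sigma\Vert^{1/2}+o(1))\varepsilon_k$ | Thm. 3.1 | Thm. 4.1(a) |
| $\sigma>0$, growth $p$ | $h(x_k)$ | $o(k^{-1/2+\epsilon})$ | $O((\log\log k/k)^{p/(2p-2)})$ | Cor. 3.2(b) | Thm. 4.1(a,b) |
| $\sigma>0$ | $h(x_k)$ | $o(k^{-1/2+\epsilon})$ | $o(k^{-1/2})$ | Cor. 3.2(a) | |
| $\sigma=0$ | $\Vert\nabla f(x_k)\Vert$ | $o(k^{-1/2})$ | $o(k^{-1})$ | Cor. 2.3 | Thm. 4.1(c) |
| $\sigma=0$ | $h(x_k)$ | $o(k^{-1})$ | $o(k^{-1})\operatorname{dist}(x_k,\mathcal X_*)$ | Cor. 2.3 | |

*Table 1: Almost sure rates at the last iterate. The gradient rates for SHB are those implied by $\|\nabla f\|^2\le2Lh$.*

## 2 *Almost sure* convergence rates for the gradient with Robbins–Monro stepsizes

The probabilistic tool in this section is the theorem of Robbins and Siegmund (1971).

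**Lemma 2.1.** Let $V_k,a_k,b_k$ be nonnegative functions of $v_1,\dots,v_{k-1}$. Suppose that $\mathbb E_kV_{k+1}+a_k\le V_k+b_k$ for all $k\ge k_0$, and that $\sum_kb_k<\infty$ almost surely. Then, almost surely, $V_k$ has a finite limit and $\sum_ka_k<\infty$.

**Condition 1.** The stepsizes are positive and nonincreasing, $\sum_k\eta_k=\infty$, $\sum_k\sigma^2\eta_k^2<\infty$, and $\eta_k\le1/(200L)$ for all large $k$.

When $\sigma>0$ the last requirement is automatic, so every sequence allowed by Sebbouh et al. is allowed here. When $\sigma=0$ our numerical constant is smaller than theirs, which does not affect the rate.

**Theorem 2.2.** Let Assumption 1.1 and Condition 1 hold, and let $A_k=\sum_{t=1}^k\eta_t$. Run (CHB) with
$$
\beta_k=\frac{A_{k-1}}{A_k+\eta_k},\qquad\mu_k=0.
$$
Then, almost surely, $x_k$ converges to a point of $\mathcal X_*$ and
$$
\|\nabla f(x_k)\|=o(1/A_k).
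$$

The proof, in Appendix B, adds the squared norms of $g_k$ and of its error, with weights of order $A_k^2$, to a Lyapunov function of heavy ball type. Inequality (1) pays for the variance introduced by the correction. We pass from big-$O$ to small-$o$ by the divergent series argument of Sebbouh et al. Together with (3), the theorem gives the following rates.

**Corollary 2.3.** If $\sigma=0$ and $\eta_k=\eta\le1/(200L)$, then almost surely
$$
\|\nabla f(x_k)\|=o(1/k),\qquad h(x_k)\le o(1/k)\operatorname{dist}(x_k,\mathcal X_*).
$$
If $\sigma>0$ and $\eta_k=\eta k^{-1/2-\epsilon}$ with $0<\epsilon<1/2$, the same holds with $k^{-1/2+\epsilon}$ in place of $1/k$.

## 3 Exact *almost sure* convergence rates

To obtain exact rates, we take stepsizes that are not square summable and give all samples equal weight. Recall the compact law of the iterated logarithm in $\mathbb R^d$ (Ledoux and Talagrand, 1991, Chapter 8). It states that, almost surely, $S_k/(k\varepsilon_k)$ is bounded and its set of cluster points is the ellipsoid
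$$
K=\{\Sigma^{1/2}u:\|u\|\le1\}.
$$

**Theorem 3.1.** Let Assumption 1.1 hold. Fix any $\eta,\mu>0$ and run (CHB) with
$$
\eta_k=\eta k^{-1/4},\qquad\beta_k=1-1/k,\qquad\mu_k=\mu k^{-1/2}.
$$
Then, almost surely,
$$
\boxed{\;\nabla f(x_k)+\mu_k(x_k-x_1)=-\frac1k\sum_{t=1}^k\nabla f_t(x_*)+o\big(k^{-1/2}\big),\;} \tag{4}
$$
and
$$
\limsup_{k\to\infty}\frac{\|\nabla f(x_k)\|}{\varepsilon_k}\le\|\Sigma\|^{1/2}. \tag{5}
$$
If $\mathcal X_*$ is bounded, then almost surely the set of cluster points of $\nabla f(x_k)/\varepsilon_k$ is exactly $K$, and (5) is an equality.

We outline the argument here. The full proof is in Appendix C.1.

**The classical analysis.** Limit laws for stochastic approximation are usually proved by linearizing $\nabla f$ at $x_*$ and using the contraction supplied by the Hessian. Assumption 1.1 provides neither a linearization nor a contraction.

**Our analysis.** We study the rescaled direction $m_k=k(g_k+\mu_k(x_k-x_1))$. Inequality (1) has two consequences for it. First, the correction adds a total variance of only $O(k^{3/4})$, so that $k(g_k-\nabla f(x_k))=S_k+o(\sqrt k)$. Second, $\|m_t\|^2$ can increase by at most $2\sigma^2\delta k+o(k)$ over the window $(1-\delta)k\le t\le k$. A descent argument shows that the average of $\|m_t\|^2$ over this window is $o(k)$. Hence $m_k=o(\sqrt k)$ along the whole sequence, and (4) follows.

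The expansion turns the shape of $f$ near $\mathcal X_*$ into a rate for the function values.

**Corollary 3.2.** The iterates of Theorem 3.1 satisfy the following almost surely.

(a) With no further assumption, $h(x_k)=o(k^{-1/2})$.

(b) If $f$ has growth of order $p$ with constant $\gamma$, then
$$
\limsup_k\frac{h(x_k)}{\varepsilon_k^{\,q}}\le\gamma^{1-q}\|\Sigma\|^{q/2}.
$$

(c) Suppose that $h(x_*+y)=\varphi(y)+o(\|y\|^p)$ as $y\to0$, where $\varphi:\mathbb R^d\to\mathbb R$ is convex, positive away from $0$, and positively homogeneous of degree $p\ge2$. Let $\varphi^*$ be its convex conjugate. Then
$$
\limsup_k\frac{h(x_k)}{\varepsilon_k^{\,q}}=\frac1{p-1}\max_{w\in K}\varphi^*(w).
$$

If $f$ has a positive definite Hessian $H$ at $x_*$, the constant in (c) is $\frac12\|H^{-1/2}\Sigma H^{-1/2}\|$. At a quartic minimum with $\sigma>0$, the exact rate is $(\log\log k/k)^{2/3}$, whereas the *almost sure* bounds of Sebbouh et al. and Weissmann et al. give $k^{-1/2+\epsilon}$.

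These statements are asymptotic. Unlike Theorem 2.2, they do not assert that the iterates converge when the minimizer is not unique.

## 4 *Almost sure* lower bounds

A *method* is a sequence of measurable rules that produce $y_k$ from the entire functions $f_1,\dots,f_k$ and an independent random seed. This includes empirical risk minimization. All the problems below satisfy Assumption 1.1.

**Theorem 4.1.** The following hold for every method.

(a) Let $H$ and $\Sigma$ be positive definite, and let $f_v(x)=\frac12x^\top Hx-\langle v,x\rangle$ with $v\sim\mathcal N(\theta,\Sigma)$. For Lebesgue almost every $\theta$, almost surely,
$$
\limsup_k\frac{\|\nabla f(y_k)\|}{\varepsilon_k}\ge\|\Sigma\|^{1/2},\qquad\limsup_k\frac{h(y_k)}{\varepsilon_k^2}\ge\frac12\|H^{-1/2}\Sigma H^{-1/2}\|.
$$

(b) For every $p>2$ there is a problem with $d=L=\sigma=1$ and growth of order $p$ on which, almost surely,
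$$
\limsup_k\frac{h(y_k)}{\varepsilon_k^{\,q}}\ge\frac{(3\sqrt2)^{-q}}q.
$$

(c) For every positive sequence $\delta_k\to0$ there is an overparametrized problem with $d=L=1$ on which both $k\,h(y_k)/\delta_k$ and $k|f'(y_k)|/\delta_k$ are almost surely unbounded.

A *one-gradient method* observes only $\nabla f_k$ at a single point, which it chooses using its earlier observations and its seed. SGD and SHB are of this type, for any stepsizes, momentum and averaging computed from the observed gradients.

**Theorem 4.2.** There are integers $k_n\to\infty$ with the following property. For every one-gradient method there is a problem with $d=L=\sigma=1$ and a unique minimizer on which, almost surely, for all large $n$,
$$
|f'(y_{k_n})|\ge\frac19\sqrt{\frac{\log k_n}{k_n}},\qquad h(y_{k_n})\ge k_n^{-3/4}.
$$
On the same problem, the iterates of Theorem 3.1 satisfy $h(x_{\lfloor k_n/2\rfloor})=o(\log k_n/k_n)$ almost surely.

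Thus (5) cannot be achieved with one gradient per sample, even with a larger constant. Along the times $k_n$, and with no more gradient evaluations, (CHB) also improves the function values by a polynomial factor.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- H. Attouch, Z. Chbani, J. Fadili and H. Riahi. First-order optimization algorithms via inertial systems with Hessian driven damping. *Math. Program.*, 2022.
- R. I. Boţ and D.-K. Nguyen. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM J. Numer. Anal.*, 2023.
- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- T. Dahan and K. Y. Levy. Do stochastic, feel noiseless: stable stochastic optimization via a double momentum mechanism. *ICLR*, 2025.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
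- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.
- W. Jiang, Y. Wang, W. Yang, R. Yan, L. Zhang and Z. Li. Convergence analysis of STORM under different geometries. arXiv:2610.01599, 2026.
- A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.
- S. Kassing, S. Weissmann and L. Döring. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434, 2025.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
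- C. J. Li, W. Mou, M. J. Wainwright and M. I. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022. See also arXiv:2407.10955 for diminishing stepsizes.
- R. Li, K. Chen and T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.
- J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- W. Ou, A. Paudice and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.
- M. Pelletier. Asymptotic almost sure efficiency of averaged stochastic algorithms. *SIAM J. Control Optim.*, 2000.
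- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- A. Ramdas and A. Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. *ICML*, 2013.
- H. Robbins and D. Siegmund. A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021. Theorem numbers refer to arXiv:2006.07867.
- Q. Tran-Dinh. Variance-reduced fast operator splitting methods for generalized equations. Preprint, 2025.
- S. Weissmann, S. Klein, W. Azizian and L. Döring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.

# Appendix

Appendices A to D contain the proofs for Sections 1 to 4. Auxiliary notation is local to each proof. The letter $C$ denotes finite deterministic constants that do not depend on the iteration and may change from line to line.

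## A Proofs for Section 1

**Proof of Lemma 1.2.** By Nesterov (2004, Theorem 2.1.5),
$$
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big).
$$
Adding the same inequality with $x$ and $y$ exchanged gives (1).

The bound $\|\nabla f_v(x)\|\le\|\nabla f_v(x_*)\|+L\|x-x_*\|$ justifies $\nabla f=\mathbb E\nabla f_v$. Taking $\phi=f_v$, $y=x_*$ and expectations gives the first part of (2). The second part follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Finally, (3) is the gradient inequality between $x$ and its projection on $\mathcal X_*$. ∎

The same bound on $\|\nabla f_v(x)\|$ shows by induction that $x_k$ and $g_k$ are square integrable. This justifies the expectations in Appendices B and C.1.

## B Proofs for Section 2

**Proof of Theorem 2.2.** Fix $x_*\in\mathcal X_*$ and set
$$
h_k=h(x_k),\quad G_k=\nabla f(x_k),\quad e_k=g_k-G_k,\quad B_k=A_k+\eta_k,\quad u_k=A_{k-1}\big(\nabla f_k(x_k)-\nabla f_k(x_{k-1})\big).
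$$
Let $n_k$ be $u_k+2\eta_k\nabla f_k(x_k)$ minus its conditional expectation. Since $B_k=A_{k-1}+2\eta_k$,
$$
B_kg_k=A_{k-1}g_{k-1}+u_k+2\eta_k\nabla f_k(x_k),\qquad B_ke_k=A_{k-1}e_{k-1}+n_k. \tag{6}
$$
The shifted iterate $z_k=x_k-A_{k-1}e_{k-1}$ therefore satisfies
$$
z_{k+1}=x_k-\eta_kG_k-B_ke_k=z_k-\eta_kG_k-n_k. \tag{7}
$$
It plays the role of the auxiliary sequence of Sebbouh et al. A similar shift for constant momentum appears in Jiang et al. (2026).

Define
$$
Z_k=\|z_k-x_*\|^2,\quad R_k=B_{k-1}^2\|e_{k-1}\|^2,\quad P_k=B_{k-1}^2\|g_{k-1}\|^2,\quad Q_k=A_{k-1}h_k,
$$
$$
X_k=\eta_kA_k\|G_k\|^2,\quad Y_k=\eta_kA_k\|e_k\|^2,\quad U_k=\mathbb E_k\|u_k\|^2,\quad W_k=2U_k+8\eta_k^2\,\mathbb E_k\|\nabla f_k(x_k)\|^2.
$$
Then $\mathbb E_k\|n_k\|^2\le\mathbb E_k\|u_k+2\eta_k\nabla f_k(x_k)\|^2\le W_k$ and $\eta_k^2\|G_k\|^2\le W_k/8$. From now on, $k\ge2$ is large enough that $\eta_k\le\eta_{k-1}\le1/(200L)$.

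*Step 1: four recursions.* Expand (7). Use $\langle G_k,x_k-x_*\rangle\ge h_k$ and $2\langle G_k,e_{k-1}\rangle\le\frac14\|G_k\|^2+4\|e_{k-1}\|^2$ to get
$$
\mathbb E_kZ_{k+1}\le Z_k-2\eta_kh_k+\tfrac14X_k+4Y_{k-1}+\tfrac98W_k. \tag{8}
$$

Since $B_{k-1}^2\ge A_{k-1}^2+2\eta_{k-1}A_{k-1}$, the second identity in (6) gives
$$
\mathbb E_kR_{k+1}\le A_{k-1}^2\|e_{k-1}\|^2+W_k\le R_k-2Y_{k-1}+W_k. \tag{9}
$$

Next, $x_k-x_{k-1}=-\eta_{k-1}g_{k-1}$, so (1) gives $\langle u_k,A_{k-1}g_{k-1}\rangle\le-\|u_k\|^2/(L\eta_{k-1})$. This use of (1) comes from the analysis of SARAH (Nguyen et al., 2017). We also have
$$
4\eta_kA_{k-1}\langle g_{k-1},G_k\rangle\le2\eta_{k-1}A_{k-1}\|g_{k-1}\|^2+2X_k.
$$
Squaring the first identity in (6) thus yields
$$
\mathbb E_kP_{k+1}\le P_k+2X_k-400U_k+W_k. \tag{10}
$$

Finally, smoothness and $L\eta_k\le1$ give $h_{k+1}\le h_k-\frac{\eta_k}2\|G_k\|^2+\frac{\eta_k}2\|e_k\|^2$. Both $A_kA_{k-1}$ and $4\eta_kA_k$ are at most $B_k^2$, so the first inequality in (9) gives $\mathbb E_kY_k\le Y_{k-1}+W_k/4$. Hence
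$$
\mathbb E_kQ_{k+1}\le Q_k+\eta_kh_k-\tfrac12X_k+\tfrac12Y_{k-1}+\tfrac18W_k. \tag{11}
$$

*Step 2: the Lyapunov function.* Let $V_k=Z_k+3R_k+P_k/16+Q_k$. By (8)–(11),
$$
\mathbb E_kV_{k+1}\le V_k-\eta_kh_k-\tfrac18X_k-\tfrac32Y_{k-1}-25U_k+\tfrac{69}{16}W_k.
$$
By (2), the last term is at most $9U_k+144L\eta_k^2h_k+72\sigma^2\eta_k^2$. Therefore
$$
\mathbb E_kV_{k+1}+\tfrac14\eta_kh_k+\tfrac18X_k+Y_{k-1}+U_k\le V_k+72\sigma^2\eta_k^2.
$$
By Lemma 2.1, the sequences $\eta_kh_k$, $X_k$, $Y_k$ and $U_k$ are almost surely summable, and then so is $W_k$. Applying the lemma separately to (8), (9) and (10) shows that $Z_k$, $R_k$ and $P_k$ converge almost surely.

*Step 3: the limits.* Since $B_k\le2A_k$,
$$
\sum_k\frac{\eta_k}{A_k}(R_{k+1}+P_{k+1})\le\sum_k(8X_k+12Y_k)<\infty.
$$
The series $\sum_k\eta_k/A_k$ diverges, because $\sum_{m<k\le n}\eta_k/A_k\ge1-A_m/A_n$ and $A_n\to\infty$. Thus $R_k\to0$ and $P_k\to0$, and
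$$
A_k\|G_k\|\le\sqrt{P_{k+1}}+\sqrt{R_{k+1}}\to0.
$$

Moreover $\|z_k-x_k\|^2\le R_k\to0$, so $\|x_k-x_*\|$ converges almost surely. On one event of probability one this holds for every $x_*$ in a countable dense subset of $\mathcal X_*$, and hence for every $x_*\in\mathcal X_*$. The sequence $x_k$ is bounded, so it has a cluster point $x_\infty$, which is a minimizer because $G_k\to0$. The limit of $\|x_k-x_\infty\|$ exists, so it is zero. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

We use the following fact several times.

> **(F)** If $X_k\ge0$ is nondecreasing and $\mathbb EX_k\le Ck^a$, then $X_k=o(k^b)$ almost surely for every $b>a\ge0$.

Indeed, $\sum_j2^{-jb}X_{2^j}$ has finite expectation, so its terms tend to zero, and monotonicity covers the other indices.

*Step 0: notation.* Translate so that $x_1=0$. Let $\ell=L+\mu$ and $\nu_k=\mu(\sqrt k-\sqrt{k-1})$, and define
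$$
F_k(x)=h(x)+\frac{\mu_k}2\|x\|^2,\qquad\phi_k(x)=h(x)+\frac{\nu_k}2\|x\|^2.
$$
Then $kF_k=\sum_{t\le k}\phi_t$ and $0\le\phi_k\le F_k$. Both $F_k$ and $\phi_k$ are nonincreasing in $k$.

Let $m_k=k(g_k+\mu_kx_k)$ and $m_0=0$. The method becomes
$$
x_{k+1}=x_k-\frac{\eta_k}km_k,\qquad m_k=m_{k-1}+u_k+w_k,
$$
where $u_1=0$ and
$$
u_k=(k-1)\big[\nabla f_k(x_k)-\nabla f_k(x_{k-1})+\mu_{k-1}(x_k-x_{k-1})\big],\qquad w_k=\nabla f_k(x_k)+\nu_kx_k.
$$
We have $\mathbb E_kw_k=\nabla\phi_k(x_k)$ and $\mathbb E_k[u_k+w_k]=k\nabla F_k(x_k)-(k-1)\nabla F_{k-1}(x_{k-1})$. Hence
$$
N_k=m_k-k\nabla F_k(x_k)\qquad\text{and}\qquad M_k=N_k-S_k
$$
are martingales with mean zero. The increments of $M_k$ are the conditionally centered versions of $u_k+w_k-\xi_k$. Since
$$
\nabla F_k(x_k)+S_k/k=(m_k-M_k)/k,
$$
the expansion (4) follows once we show that $M_k$ and $m_k$ are $o(\sqrt k)$.

By (2),
$$
\mathbb E_k\|w_k-\xi_k\|^2\le4\ell F_k(x_k),\qquad\mathbb E_k\|w_k\|^2\le2\sigma^2+8\ell F_k(x_k). \tag{12}
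$$
Let $T_k=\sum_{t\le k}\mathbb EF_t(x_t)$. Choose $k_0\ge2$ such that, for all $k\ge k_0$,
$$
\ell\eta_{k-1}\le\frac12,\qquad\frac1{\eta_k}-\frac1{\eta_{k-1}}\le\mu_k.
$$
This is possible because the last difference is $O(k^{-3/4})$. The one-step inequalities below are for $k\ge k_0$. Earlier terms are absorbed in $C$.

*Step 1: the variance of the correction.* Apply (1) to $f_k+\frac{\mu_{k-1}}2\|\cdot\|^2$. This gives $\langle u_k,m_{k-1}\rangle\le-\|u_k\|^2/(\ell\eta_{k-1})$. Expanding $\|m_k\|^2$ and using $\|u_k+w_k\|^2\le2\|u_k\|^2+2\|w_k\|^2$, we obtain the pathwise inequality
$$
\|m_k\|^2\le\|m_{k-1}\|^2-\frac{\|u_k\|^2}{\ell\eta_{k-1}}+2\langle m_{k-1},w_k\rangle+2\|w_k\|^2. \tag{13}
$$
By convexity of $\phi_k$ and $\phi_k\le\phi_{k-1}$,
$$
\eta_{k-1}\mathbb E_k\langle m_{k-1},w_k\rangle=(k-1)\langle x_{k-1}-x_k,\nabla\phi_k(x_k)\rangle\le(k-1)\big(\phi_{k-1}(x_{k-1})-\phi_k(x_k)\big).
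$$
Let $D_k=\mathbb E[\eta_k\|m_k\|^2+2k\phi_k(x_k)]\ge0$. Multiply (13) by $\eta_{k-1}$ and take expectations. Using (12), $\eta_k\le\eta_{k-1}$ and $\phi_k\le F_k$, we get
$$
D_k+\ell^{-1}\mathbb E\|u_k\|^2\le D_{k-1}+4\sigma^2\eta_{k-1}+10\,\mathbb EF_k(x_k).
$$
Summing gives $\sum_{t\le k}\mathbb E\|u_t\|^2\le C(k^{3/4}+T_k)$. With (12) and the orthogonality of martingale increments, this yields
$$
\mathbb E\|M_k\|^2\le C(k^{3/4}+T_k),\qquad\mathbb E\|N_k\|^2\le C(k+T_k). \tag{14}
$$

*Step 2: a bound on $T_k$.* The update is an exact gradient step on the random function
$$
\Phi_k(x)=F_k(x)+\langle N_k,x\rangle/k,
$$
because $\nabla\Phi_k(x_k)=m_k/k$. This function is $\ell$-smooth, so
$$
\Phi_k(x_{k+1})\le\Phi_k(x_k)-\frac{\eta_k}{2k^2}\|m_k\|^2. \tag{15}
$$
It is also $\mu_k$-strongly convex. With $r_k=\|x_k-x_*\|$, this gives $\Phi_k(x_k)-\Phi_k(x_*)\le\langle m_k/k,x_k-x_*\rangle-\mu_kr_k^2/2$. Adding (15),
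$$
\Phi_k(x_{k+1})-\Phi_k(x_*)\le\frac{r_k^2-r_{k+1}^2}{2\eta_k}-\frac{\mu_k}2r_k^2\le\frac{r_k^2}{2\eta_{k-1}}-\frac{r_{k+1}^2}{2\eta_k}. \tag{16}
$$
We have $\mathbb E\Phi_k(x_*)=\mu_k\|x_*\|^2/2$. By Young's inequality, for every $x$,
$$
\Phi_k(x)\ge F_k(x)-\frac{\mu_k}4\|x\|^2-\frac{\|N_k\|^2}{k^2\mu_k}\ge\frac12F_{k+1}(x)-\frac{\|N_k\|^2}{\mu k^{3/2}}. \tag{17}
$$
Take expectations in (16), sum, and use (17) and then (14):
$$
T_k\le C\sqrt k+C\sum_{t<k}t^{-3/2}\,\mathbb E\|N_t\|^2\le C\sqrt k+C\sum_{t<k}t^{-3/2}\,T_t.
$$
Thus $\tau_k=T_k/\sqrt k$ satisfies $\tau_k\le C+C\sum_{t<k}t^{-3/2}\tau_t$. By the discrete Gronwall inequality, it is bounded. We conclude that
$$
T_k\le C\sqrt k,\qquad\mathbb E\|N_k\|^2\le Ck,\qquad\mathbb E\|M_k\|^2\le Ck^{3/4}. \tag{18}
$$
Doob's inequality and (F), applied to $\max_{t\le k}\|M_t\|^2$, now give $M_k=o(\sqrt k)$ almost surely.

We record one more consequence of (15):
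$$
F_{k+1}(x_{k+1})\le F_k(x_k)+\frac{\eta_k}{k^2}\Big(\langle N_k,m_k\rangle-\frac12\|m_k\|^2\Big)\le F_k(x_k)+\frac{\eta_k}{2k^2}\|N_k\|^2.
$$
The last terms have expectations $O(k^{-5/4})$, so they are almost surely summable. Hence $F_k(x_k)$ is almost surely bounded, and (12) gives
$$
\sup_k\mathbb E_k\|w_k\|^2<\infty\quad\text{almost surely}. \tag{19}
$$

*Step 3: $m_k$ is small on average.* Let $\Psi_k=k\,\mathbb E\Phi_k(x_k)$. We have
$$
(k+1)\Phi_{k+1}-k\Phi_k=\phi_{k+1}+\langle N_{k+1}-N_k,\cdot\rangle.
$$
The point $x_{k+1}$ is determined by $v_1,\dots,v_k$, so the linear term has mean zero at $x_{k+1}$. Therefore (15) gives
$$
\frac{\eta_k}{2k}\mathbb E\|m_k\|^2\le\Psi_k-\Psi_{k+1}+\mathbb EF_{k+1}(x_{k+1}).
$$
By (17) and (18), $\Psi_k\ge-C\sqrt k$. Summing gives $\sum_{t\le k}t^{-5/4}\mathbb E\|m_t\|^2\le C\sqrt k$, and hence
$$
\sum_{t\le k}\mathbb E\|m_t\|^2\le Ck^{7/4}. \tag{20}
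$$
By (F), $\sum_{t\le k}\|m_t\|^2=o(k^2)$ almost surely. Summing (20) over dyadic blocks also shows that $\sum_tt^{-2}\|m_{t-1}\|^2<\infty$ almost surely.

*Step 4: the increments of $\|m_k\|^2$.* We claim that, almost surely,
$$
\Gamma_k:=2\sum_{t\le k}\big(\langle m_{t-1},w_t\rangle+\|w_t\|^2\big)=2\sigma^2k+o(k). \tag{21}
$$
Write $\bar w_t=\mathbb E_tw_t$. We treat the three parts of the sum separately.

First, (12), (18) and (F) give $\sum_{t\le k}\|w_t-\xi_t\|^2=o(k)$. The strong law for $\|\xi_t\|^2$ and the triangle inequality then give $\sum_{t\le k}\|w_t\|^2=\sigma^2k+o(k)$.

Second, the martingale $\sum_tt^{-1}\langle m_{t-1},w_t-\bar w_t\rangle$ has almost surely summable conditional variances, by (19) and Step 3. Such a martingale converges almost surely (Hall and Heyde, 1980, Theorem 2.17). Kronecker's lemma gives $\sum_{t\le k}\langle m_{t-1},w_t-\bar w_t\rangle=o(k)$.

Third, $\bar w_t=(m_t-N_t)/t-(\mu_t-\nu_t)x_t$, so
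$$
\mathbb E\|\bar w_t\|^2\le3t^{-2}\big(\mathbb E\|m_t\|^2+\mathbb E\|N_t\|^2\big)+6\mu_t\,\mathbb EF_t(x_t).
$$
By (18) and (20), the sum of the right side over any dyadic block is at most $C$. The Cauchy–Schwarz inequality and (20) give
$$
\mathbb E\sum_{t\le k}\|m_{t-1}\|\|\bar w_t\|\le Ck^{7/8}\sqrt{\log(2k)}.
$$
By (F), this sum is almost surely $o(k)$. This proves (21).

*Step 5: from averages to the whole sequence.* Work on the event where the conclusions of Steps 3 and 4 hold. Fix $\delta\in(0,1)$, and let $s_k$ minimize $\|m_s\|$ over the integers $s\in[(1-\delta)k,k]$. Then
$$
\|m_{s_k}\|^2\le\frac1{\delta k}\sum_{t\le k}\|m_t\|^2=o(k).
$$
Since (13) holds pathwise, for large $k$ we may sum it from $s_k+1$ to $k$. By (21),
$$
\|m_k\|^2\le\|m_{s_k}\|^2+\Gamma_k-\Gamma_{s_k}\le2\sigma^2\delta k+o(k).
$$
Letting $\delta\to0$ gives $m_k=o(\sqrt k)$. This proves (4).

*Step 6: the law of the iterated logarithm.* Let $c_0=\mu\|x_1-x_*\|+1$. Since $\langle\nabla f(x_k),x_k-x_*\rangle\ge0$, the expansion (4) implies that, for all large $k$,
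$$
\|\nabla f(x_k)\|^2+\mu_k^2\|x_k-x_*\|^2\le\|\nabla f(x_k)+\mu_k(x_k-x_*)\|^2\le\Big(\frac{\|S_k\|}k+\frac{c_0}{\sqrt k}\Big)^2. \tag{22}
$$
The law of the iterated logarithm for $S_k$ gives (5).

Now suppose that $\mathcal X_*$ is bounded. For $r>0$, the minimum $c_r$ of $h$ on the compact set $\{x:\operatorname{dist}(x,\mathcal X_*)=r\}$ is positive. By convexity and (3), $\|\nabla f(x)\|\ge c_r/r$ whenever $\operatorname{dist}(x,\mathcal X_*)\ge r$. Since $\nabla f(x_k)\to0$, we get $\operatorname{dist}(x_k,\mathcal X_*)\to0$, so $x_k$ is bounded. Then (4) gives $\nabla f(x_k)=-S_k/k+o(\varepsilon_k)$, and the set of cluster points is $-K=K$. ∎

### C.2 Proof of Corollary 3.2

**(a)** The idea is that a point with a small gradient and a large function value can exist at only a few scales.

Fix $\delta>0$. For integers $j\ge0$ and $\kappa\ge1$, call $x$ a *$(j,\kappa)$-witness* if
$$
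\|x-x_*\|\le\kappa/\mu,\qquad\|\nabla f(x)\|\le\kappa2^{-j},\qquad h(x)\ge\delta2^{-j}.
$$
Let $\kappa_j$ be the least $\kappa$ for which a $(j,\kappa)$-witness exists, with $\kappa_j=\infty$ if there is none. These numbers are deterministic.

By (3), a $(j,\kappa)$-witness has $h(x)\le\kappa^22^{-j}/\mu$. Let $J$ be the least positive integer with $2^J\ge2\kappa^2/(\mu\delta)$. If $x$ and $x'$ are witnesses for $(i,\kappa)$ and $(j,\kappa)$ with $j\ge i+J$, then by convexity
$$
\tfrac12\delta2^{-i}\le h(x)-h(x')\le\kappa2^{-i}\|x-x'\|.
$$
So witnesses for distinct indices in one residue class modulo $J$ are at distance at least $\delta/(2\kappa)$. They lie in a ball of radius $\kappa/\mu$, and comparing volumes gives
$$
\#\{j:\kappa_j\le\kappa\}\le J\Big(1+\frac{4\kappa^2}{\mu\delta}\Big)^d\le C\kappa^{2d+1},
$$
with $C$ independent of $\kappa$. Hence $\kappa_j\to\infty$, and $\sum_j\kappa_j^{-r}<\infty$ for $r=2d+3$.

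Let $Y_j=2^{-j}\max_{k\le4^{j+1}}\|S_k\|$. We show that $Y_j/\kappa_j\to0$ almost surely. Put $\xi_t'=\xi_t\mathbf 1\{\|\xi_t\|^2\le t\}$. By the Borel–Cantelli lemma, $\xi'_t=\xi_t$ for all large $t$. Also,
$$
\|\mathbb E\xi_t'\|\le\sigma^2/\sqrt t,\qquad\mathbb E\|\xi'_t\|^r\le\sigma^2t^{r/2-1}.
$$
Define $Y_j'$ like $Y_j$, with the summands $X_t=\xi_t'-\mathbb E\xi_t'$. Then $Y_j\le Y_j'+4\sigma^2+o(1)$. Doob's and Rosenthal's inequalities give
$$
\mathbb E\max_{k\le n}\Big\|\sum_{t\le k}X_t\Big\|^r\le C\Big(\sum_{t\le n}\mathbb E\|X_t\|^2\Big)^{r/2}+C\sum_{t\le n}\mathbb E\|X_t\|^r\le Cn^{r/2}.
$$
Thus $\sup_j\mathbb E(Y_j')^r<\infty$, so $\sum_j(Y_j'/\kappa_j)^r<\infty$ almost surely. This proves $Y_j/\kappa_j\to0$.

For large $j$, the integer $\kappa=\lceil Y_j+c_0\rceil$ is therefore smaller than $\kappa_j$. By (22), each $x_k$ with $4^j\le k<4^{j+1}$ meets the first two conditions for a $(j,\kappa)$-witness. It must fail the third, so $h(x_k)<\delta2^{-j}\le2\delta/\sqrt k$. Letting $\delta\to0$ along a sequence proves (a).

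**(b)** By (a), $h(x_k)\le h_0$ for large $k$. Then (3) gives $h(x_k)\le\|\nabla f(x_k)\|(h(x_k)/\gamma)^{1/p}$, and so $h(x_k)\le\gamma^{1-q}\|\nabla f(x_k)\|^q$. Now apply (5).

**(c)** The hypothesis implies that $\mathcal X_*=\{x_*\}$ and that $f$ has growth of order $p$. Let $s_k=\varepsilon_k^{q-1}$, so that $s_k^p=s_k\varepsilon_k=\varepsilon_k^q$. By (b) and (5), the pairs
$$
\big((x_k-x_*)/s_k,\ \nabla f(x_k)/\varepsilon_k\big)
$$
are bounded. Consider a subsequence along which they converge to $(y,w)$. Then $w\in K$, and $h(x_k)/\varepsilon_k^q\to\varphi(y)$ along this subsequence. For every $z$, convexity gives
$$
h(x_*+s_kz)\ge h(x_k)+\langle\nabla f(x_k),x_*+s_kz-x_k\rangle.
$$
Dividing by $s_k^p$ and passing to the limit shows that $w\in\partial\varphi(y)$.

In particular $t\mapsto t^p\varphi(y)-t\langle w,y\rangle$ is minimal at $t=1$, so $\langle w,y\rangle=p\varphi(y)$. It follows that $\varphi^*(w)=\langle w,y\rangle-\varphi(y)=(p-1)\varphi(y)$. By Theorem 3.1, every $w\in K$ arises from such a subsequence. The set of cluster points of $h(x_k)/\varepsilon_k^q$ is therefore $\{\varphi^*(w)/(p-1):w\in K\}$. ∎

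## D Proofs for Section 4

In each proof we draw the problem at random and show that the claim holds with probability one. By Fubini's theorem, it then holds almost surely for almost every fixed problem.

We use one change of measure. Suppose that, under both $P$ and $Q$, each of $k$ observations is conditionally Gaussian with variance one given the past. Suppose also that the two conditional means, as functions of the past, differ by at most $\Delta$. Then every event $A$ determined by these observations satisfies
$$
P(A)^2\le e^{k\Delta^2}Q(A). \tag{23}
$$
Indeed, successive conditioning gives $\mathbb E_Q(dP/dQ)^2\le e^{k\Delta^2}$, and (23) follows from the Cauchy–Schwarz inequality. By Jensen's inequality, (23) remains true after averaging over the seed and the problem.

### D.1 Proof of Theorem 4.1

**(a)** Draw $\theta\sim\mathcal N(0,\Sigma)$, a law equivalent to Lebesgue measure. Fix $a\in\mathbb R^d$ with $a^\top\Sigma a=1$. Since $\nabla f(y)=Hy-\theta$, we first show that
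$$
\limsup_k|\langle a,Hy_k-\theta\rangle|/\varepsilon_k\ge1\quad\text{almost surely}. \tag{24}
$$

The posterior mean of $\theta$ is $\theta_k=(v_1+\dots+v_k)/(k+1)$. For $n>k$, the increment $\langle a,\theta_n-\theta_k\rangle$ is independent of $v_1,\dots,v_k$ and the seed. It is centered Gaussian with variance $\frac1{k+1}-\frac1{n+1}$.

Fix an integer $b\ge2$ and $c\in(0,1)$, and let $k_j=b^j-1$. Consider the event
$$
|\langle a,Hy_{k_j}-\theta_{k_{j+1}}\rangle|\ge c\sqrt{1-1/b}\;\varepsilon_{k_j}.
$$
It is determined at time $k_{j+1}$. Given the information at time $k_j$, its probability is at least
$$
\mathbb P\big(\mathcal N(0,1)\ge c\,b^{j/2}\varepsilon_{k_j}\big)=j^{-c^2+o(1)}.
$$
These numbers are not summable, so by the conditional Borel–Cantelli lemma the event occurs infinitely often. The law of the iterated logarithm gives $\limsup_j|\langle a,\theta_{k_{j+1}}-\theta\rangle|/\varepsilon_{k_j}\le b^{-1/2}$. The upper limit in (24) is therefore at least $c\sqrt{1-1/b}-b^{-1/2}$. Letting $c\to1$ and $b\to\infty$ proves (24).

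For the first claim, take $a$ proportional to a top eigenvector of $\Sigma$. For the second, note that $h(y)=\frac12\|H^{-1/2}\nabla f(y)\|^2$, and take $a$ proportional to $H^{-1/2}u$, where $u$ is a top eigenvector of $H^{-1/2}\Sigma H^{-1/2}$.

**(b)** Let $s=q-1=1/(p-1)\in(0,1)$. Choose $\rho\in(0,1/4]$ with $2\rho^s<1$, and let
$$
\mathcal C=\Big\{\sum_{n\ge1}\omega_n\rho^n:\omega_n\in\{0,1\}\Big\}.
$$
This compact set has measure zero. Two of its points whose first $n$ digits do not all agree are at distance at least $\frac23\rho^n$. Define
$$
\psi(t)=\int_0^t\big(1+\operatorname{dist}(u,\mathcal C)^{s-1}\big)\,du.
$$

*The function $\psi$ is finite and locally $s$-Hölder.* Let $I$ be an interval with $\rho^{n+1}<|I|\le\rho^n$, where $n\ge0$. The points of $\mathcal C$ within $\rho^n$ of $I$ lie in an interval of length $3\rho^n$, so they have at most five different prefixes of length $n$. For $m\ge n$, the set $\{u\in I:\operatorname{dist}(u,\mathcal C)\le\rho^m\}$ is thus covered by $5\cdot2^{m-n}$ intervals of length $3\rho^m$. Consequently,
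$$
\int_I\operatorname{dist}(u,\mathcal C)^{s-1}du\le\rho^{ns}+15\rho^{s-1}\sum_{m\ge n}2^{m-n}\rho^{ms}\le C|I|^s.
$$

*The problems.* The function $\psi$ is an increasing bijection of $\mathbb R$ with a $1$-Lipschitz inverse. Let $F'=\psi^{-1}$, and let $f_v(x)=F(x)-vx$ with $v\sim\mathcal N(\theta,1)$ and $\theta\in\mathcal C$. Then $L=\sigma=1$ and $x_*=\psi(\theta)$.

The Hölder bound gives $|x-x_*|\le C|f'(x)|^s$ near $x_*$. Integrating shows that $f$ has growth of order $p$. On the other hand, $\psi'(u)\ge|u-\theta|^{s-1}$ almost everywhere, because $\theta\in\mathcal C$. Hence, for every $x$,
$$
h(x)=\int_\theta^{F'(x)}(u-\theta)\psi'(u)\,du\ge\frac{|F'(x)-\theta|^q}q. \tag{25}
$$

*Estimating the digits.* The following argument is in the spirit of Farrell (1964). Draw the digits $\omega_n$ of $\theta$ independently and uniformly. For $n\ge2$ let $k_n=\lfloor\rho^{-2n}\log n\rfloor$. Let $\hat\omega_n$ be the $n$-th digit of the point of $\mathcal C$ nearest to $F'(y_{k_n})$, taking the smaller point in a tie. If $|F'(y_{k_n})-\theta|<\rho^n/3$, this point is at distance less than $\frac23\rho^n$ from $\theta$, so $\hat\omega_n=\omega_n$.

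Suppose that for some $N$ the event $\{\hat\omega_i=\omega_i\text{ for all }i\ge N\}$ has probability $\pi>0$. For $n\ge N$, define
$$
B_n=\{\hat\omega_i=\omega_i\text{ for }N\le i\le n\},\qquad E_n=\{\hat\omega_i=\omega_i\text{ for }N\le i<n,\ \hat\omega_n\ne\omega_n\}.
$$
Let $\omega'$ be $\omega$ with its $n$-th digit flipped. The seeds and samples $v_1,\dots,v_{k_n}$ that produce $B_n$ under $\omega$ are exactly those that produce $E_n$ under $\omega'$. The flip moves $\theta$ by $\rho^n$ and preserves the law of the digits. So (23) gives
$$
\pi^2\le\mathbb P(B_n)^2\le e^{k_n\rho^{2n}}\mathbb P(E_n)\le n\,\mathbb P(E_n).
$$
The events $E_n$ are disjoint and $\sum_n1/n=\infty$, which is a contradiction.

Hence, almost surely, $|F'(y_{k_n})-\theta|\ge\rho^n/3$ for infinitely many $n$. Since $\varepsilon_{k_n}\sim\sqrt2\,\rho^n$, the claim follows from (25).

**(c)** We nest hard instances in one dimension, as Hinder and Jiang (2026) do for Lipschitz losses. Let $I_0=[0,1]$. Split $I_{n-1}$ into $2^n$ equal closed intervals, and let $I_n$ be one of them, chosen uniformly. Its length $l_n$ is deterministic. Choose increasing integers $k_n\ge1$ with $\delta_{k_n}\le2^{-n}l_n^2/n$, and set $\pi_n=2^{-n}/k_n$.

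Let $v=n$ with probability $\pi_n$ for $n\ge1$, and $v=0$ otherwise. Take $f_v(x)=\frac12\operatorname{dist}(x,I_v)^2$. The intervals have a common point, so the problem is overparametrized and $f_*=0$.

The probability that one of the first $k_n$ samples is at least $n$ is at most $2^{1-n}$. Given that none is, and given $I_0,\dots,I_{n-1}$, the output $y_{k_n}$ is independent of the choice of $I_n$. In that case $\operatorname{dist}(y_{k_n},I_n)<l_n$ has probability at most $3\cdot2^{-n}$. By the Borel–Cantelli lemma, $\operatorname{dist}(y_{k_n},I_n)\ge l_n$ for all large $n$.

No two of the derivatives $f_v'$ have opposite signs at any point. So both $h(y_{k_n})$ and $|f'(y_{k_n})|$ are then at least $\pi_nl_n^2/2\ge n\delta_{k_n}/(2k_n)$. ∎

### D.2 Proof of Theorem 4.2

We repeat the noisy binary search obstruction of Foster et al. (2019) at infinitely many scales.

*The problems.* Let $a_n=4^{-4^n}$, so that $a_n=a_{n-1}^4$, and let $c_0=0$. Split $[c_{n-1}-a_{n-1},c_{n-1}+a_{n-1}]$ into $a_{n-1}/(2a_n)$ intervals of length $4a_n$. Let $c_n$ be the midpoint of one of them, chosen uniformly. With $\chi(t)=\operatorname{sign}(t)\min\{(|t|-1)_+,1\}$, define
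$$
f'(x)=\sum_{n\ge1}a_n\,\chi\Big(\frac{x-c_n}{a_n}\Big),\qquad f_v(x)=f(x)+vx,\qquad v\sim\mathcal N(0,1).
$$
The $n$-th term is nondecreasing and $1$-Lipschitz, and it varies only where $a_n<|x-c_n|<2a_n$. These sets are disjoint, so $f$ is convex and $L=1$.

Let $x_*=\lim_nc_n$. Since $|x_*-c_n|\le a_n$, every term vanishes at $x_*$, and no two terms have opposite signs at any point. Therefore
$$
|f'(x)|\ge a_n\quad\text{whenever }|x-c_n|\ge2a_n. \tag{26}
$$
In particular, $x_*$ is the unique minimizer.

*One-gradient methods.* Let
$$
k_n=\Big\lfloor\frac{\log(1/a_n)}{32a_n^2}\Big\rfloor,\qquad E_n=\{|y_{k_n}-c_n|\le\sqrt{a_n}\}.
$$
Let $Q$ be the law obtained when the observed gradients are generated from the first $n-1$ terms of $f'$ only. Under $Q$, given $c_1,\dots,c_{n-1}$, the output $y_{k_n}$ is independent of $c_n$. At most $a_n^{-1/2}$ of the possible midpoints lie within $\sqrt{a_n}$ of a given point, so
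$$
Q(E_n)\le a_n^{-1/2}\cdot\frac{2a_n}{a_{n-1}}=2a_n^{1/4}.
$$
The omitted terms change the mean of each observation by at most $2a_n$. By (23),
$$
\mathbb P(E_n)^2\le e^{4k_na_n^2}\cdot2a_n^{1/4}\le2a_n^{1/8}.
$$
The probabilities $\mathbb P(E_n)$ are thus summable. Almost surely, for all large $n$, we have $|y_{k_n}-c_n|>\sqrt{a_n}\ge4a_n$, and (26) gives
$$
|f'(y_{k_n})|\ge a_n,\qquad h(y_{k_n})\ge a_n(\sqrt{a_n}-2a_n)\ge\tfrac12a_n^{3/2}.
$$
Since $a_n^2\sim\log k_n/(64k_n)$, both lower bounds follow.

*The corrected method.* Let $x=x_{\lfloor k_n/2\rfloor}$ be the iterate of Theorem 3.1. By (5), $|f'(x)|=O(\varepsilon_{k_n})=o(a_n)$ almost surely. For large $n$, (26) then forces $|x-c_n|<2a_n$, so $|x-x_*|\le3a_n$. By (3), $h(x)=o(a_n^2)=o(\log k_n/k_n)$. ∎
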